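# Minimax Rates for Evaluating Membership Inference on Stable Algorithms with k Training Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership inference attacks (MIAs) are commonly evaluated with one training run per inserted point, or with a single run containing many inserted points ("canaries"). Even et al. interpreted both procedures causally and bounded the one-run error through algorithmic stability. We determine how far their guarantees can be improved by any use of $k$ runs. We consider the loss-based attack with a bounded loss, an atomless target distribution, and a deterministic black-box algorithm whose error stability and training stability are both at most a known $\beta\le1/8$.

For every $k$, and every number of canaries in the estimand, we find the minimax error for the causal membership advantage up to universal constants. For the multi-run estimand, one, two and three runs give errors of order $\beta^{1/3}$, $\beta^{3/7}$ and $\beta^{7/15}$. Reaching order $\sqrt\beta$ takes $\log_2\log_2(1/\beta)\pm O(1)$ runs. We also find the minimax $L^2$ error for the multi-run ROC curve, when the losses have bounded densities and the base model is given. Its exponents are $1/3,2/5,3/7,\dots$, and reaching order $\sqrt\beta$ takes $\Theta(\log^2(1/\beta))$ runs. The upper bounds use nested canary sets that can be trained in parallel. The lower bounds allow arbitrary, adaptively chosen training sets.

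## 1 Introduction

Training is the expensive step in evaluating an MIA. The *multi-run* regime inserts at most one canary into a base dataset per run, so $k$ runs give error of order $k^{-1/2}$. The *one-run* regime [21] inserts a random half of $n$ canaries at once. It collects many observations cheaply, but the canaries affect each other's scores.

Even et al. [8] formalize this effect as causal interference. They introduce *uniform training stability*, which limits how much one training point can change the loss of another. When this parameter and the error stability are at most $\beta$, their Theorem 5.4 bounds the one-run error by
$$O\big(n^{-1/2}+\beta\sqrt n\big).$$
The estimand $\tau_n$ in that bound depends on $n$. The multi-run regime estimates $\tau_1$.

These two regimes are particular ways of spending a training budget. An evaluator with a few runs could vary the number of canaries, reuse canaries across runs, or design each run after inspecting the previous model. We ask what the best such procedure achieves.

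**Contributions.** For the loss-based attack on deterministic $\beta$-stable algorithms, in the setting of Section 2, we prove the following.

1. **The minimax rate for the membership advantage.** Theorem 4.1 gives matching bounds for all $n$ and $k$. The one-run bound of [8], capped at one, has the optimal order exactly when $n\gtrsim\beta^{-2/3}$. For $n\gtrsim1/\beta$, further runs gain only a factor $\sqrt k$.
2. **A hierarchy of exponents.** For $n\ll1/\beta$, the first few additional runs gain much more. For $\tau_1$ and fixed $k$, the optimal error has order $\beta^{(2^k-1)/(2^{k+1}-1)}$. With many runs, the multi-run rate $k^{-1/2}$ improves by a factor of order $\sqrt\beta$ and no more.
3. **A separation between metrics.** Theorem 5.1 gives the minimax $L^2$ rate for the multi-run ROC curve, assuming bounded loss densities and access to the base model. The exponent is $k/(2k+1)$ for fixed $k$. For large $k$, an extra factor $\log(1/\beta)$ is necessary.

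Our estimators adapt multilevel Monte Carlo [10, 12], with the number of canaries in a run setting the accuracy of its observations. All proofs are in the appendices.

## 2 Background

Let $P$ be an atomless target distribution on a standard Borel space $\mathcal X$, and let $D\subset\mathcal X$ be a fixed finite base dataset. An algorithm $\mathcal A$ maps finite subsets of $\mathcal X$ to models. The loss $\mathcal L$ takes values in $[0,1]$, and the attack score is $-\mathcal L$. All maps are assumed measurable. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.1 Causal MIA Metrics

For a finite canary set $C$, write
$$\ell(x\mid C)=\mathcal L(\mathcal A(D\cup C),x),\qquad R(C)=\int\ell(x\mid C)\,dP(x),\qquad y(x)=\ell(x\mid\{x\}).$$
Let $C$ consist of $\mathrm{Bin}(n-1,1/2)$ independent draws from $P$, and let $X\sim P$ be independent of $C$. The causal membership advantage, or average treatment effect (ATE), of [8] is
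$$\tau_n=\mathbb E\big[\ell(X\mid C)-\ell(X\mid C\cup\{X\})\big].$$

Let $F_0$ and $F_1$ be the distribution functions of $\ell(X\mid\emptyset)$ and $y(X)$. They are the causal false and true positive rates in the multi-run regime. The corresponding ROC curve is $\mathrm{ROC}(q)=F_1(F_0^{-1}(q))$.

### 2.2 Stability

Two datasets are *neighbors* if they differ by adding, removing or replacing one point.

**Definition 2.1.** A deterministic algorithm is *$\beta$-stable* if all neighbors $S,S'$ satisfy:

- *Training stability:* $|\mathcal L(\mathcal A(S),x)-\mathcal L(\mathcal A(S'),x)|\le\beta$ for every $x\in S\cap S'$.
- *Error stability* [1]: $\big|\int[\mathcal L(\mathcal A(S),x)-\mathcal L(\mathcal A(S'),x)]\,dP(x)\big|\le\beta$.

These are Definitions 5.2 and 5.3 of [8] with a common parameter. That paper states them for replacement and also uses addition and removal in its proof. They do not limit the effect of a point on its own loss, so $\tau_n$ can be of order one. Removing the other canaries one at a time gives
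$$|\ell(x\mid C)-y(x)|\le\beta(|C|-1)\qquad(x\in C).\tag{1}$$

Simple learners exhibit this linear drift. Take $D=\emptyset$, all labels equal to one, and kernel ridge regression with unit penalty and kernel $\mathbf 1\{x=x'\}+\beta$. With $m$ canaries, the absolute residual is $1/(2+\beta m)$ on members and $2/(2+\beta m)$ on non-members.

**Remark 2.2 (Random seeds).** Our results apply to a randomized algorithm with its seed held fixed. Averaging over seeds requires a further assumption. Consider an algorithm with zero training loss whose non-member losses all equal one coin flip of unknown bias. It is perfectly stable in expectation, yet $k$ runs supply only $k$ coin flips.

### 2.3 Protocols with k Runs

A *$k$-run protocol* calls $\mathcal A$ on at most $k$ finite datasets and returns an estimate. It may choose the datasets randomly and adaptively, with no restriction on their sizes or contents. It knows $P$, $D$ and $\beta$, and it sees each trained model in full. In particular, it can compute $R(C)$ after training on $D\cup C$. It has no other access to $\mathcal A$.

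Define
$$\mathcal E_{\rm ATE}(k,n,\beta)=\inf_{\text{protocols}}\ \sup_{\mathcal A\ \beta\text{-stable}}\big(\mathbb E(\hat\tau-\tau_n)^2\big)^{1/2}.$$
The model class is unrestricted: we identify a model with its loss function $\mathcal X\to[0,1]$.

## 3 Correcting Interference with Nested Runs

By (1), a run with $m$ canaries gives $m$ observations, each distorted by at most $\beta m$. Retraining on a subset of $m'$ of those canaries estimates the average difference between the two runs with standard deviation $O(\beta m/\sqrt{m'})$. A much smaller run can therefore correct a large one, and the correction can be repeated.

> **Algorithm 1 (Ladder with $H$ levels).** Level $i$ has $b_i$ disjoint blocks $C_{i,1},\dots,C_{i,b_i}$ of prescribed sizes, with union $U_i$. Within every level except possibly the last, the blocks have equal size.
>
> 1. Fill the blocks of level 1 with independent draws from $P$.
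> 2. For $i\ge2$, fill the blocks of level $i$ by sampling uniformly without replacement from $U_{i-1}$.
> 3. Train once on each $D\cup C_{i,a}$, and record $\ell_i(x)=\ell(x\mid C_{i,a})$ for $x\in C_{i,a}$.

All training sets are chosen before any model is seen. Define
$$\mathrm{Av}_i f=\frac1{b_i}\sum_{a}\frac1{|C_{i,a}|}\sum_{x\in C_{i,a}}f(x),\qquad \frac1{\nu_i}=\frac1{b_i^2}\sum_a\frac1{|C_{i,a}|}.$$
For equal blocks, $\nu_i=|U_i|$. Given $g:[0,1]\to[0,1]$, set
$$\hat\mu(g)=\mathrm{Av}_1\,g(\ell_1)+\sum_{i=2}^H\mathrm{Av}_i\big[g(\ell_i)-g(\ell_{i-1})\big].$$

**Proposition 3.1.** *Let $e_i=g(\ell_i)-g(y)$. Then $\hat\mu(g)=\mathbb E g(y(X))+\mathrm{Av}_He_H+Z$, where $\mathbb EZ=0$ and*
$$\mathbb EZ^2\le\frac1{\nu_1}+\sum_{i=1}^{H-1}\frac{\mathbb E\,\mathrm{Av}_i e_i^2}{\nu_{i+1}}.$$
*The $i$-th summand can be omitted if levels $i$ and $i+1$ are single blocks of the same size.*

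The proposition does not use stability. If the last level consists of singletons, then $e_H=0$, and the estimator is unbiased for $\mathbb E g(y(X))$ under arbitrary interference.

> **Insight #1.** Retraining on subsets of the same canaries can remove interference bias. Stability controls the variance of this correction.

## 4 The Minimax Rate for the Membership Advantage

When $\beta n\le1/8$, define
$$\rho_j=\min\Big\{(\beta n)^{-1/(2^j-1)},\ \beta^{-1/(2^{j+1}-1)}\Big\},\qquad J_*=\min\{j\ge1:\rho_j\le8\}.$$
We always have $J_*\le\log_2\log_2(1/\beta)$. For $n=1$, equality holds up to an additive constant.

**Theorem 4.1.** *In the setting of Section 2, let $0<\beta\le1/8$ and $n,k\ge1$.*

*(a) If $\beta n>1/8$, then*
$$\mathcal E_{\rm ATE}(k,n,\beta)\asymp\frac{\min\{1,\beta\sqrt n\}}{\sqrt k}.$$

*(b) If $\beta n\le1/8$ and $J=\min\{k,J_*\}$, then*
$$\mathcal E_{\rm ATE}(k,n,\beta)\asymp\sqrt{\frac{\beta\rho_J}{k-J+1}}.$$

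*Non-adaptive protocols attain these rates. The lower bounds persist if the error stability is zero and the base model $\mathcal A(D)$ is given for free.*

Part (b) covers the case emphasized in [8], where $\beta$ is about the inverse of the training set size and canaries form a small part of that set. It gives the following orders of error.

| Runs | Minimax error for $\tau_n$, when $\beta n\le1/8$ |
|---|---|
| $1$ | $\min\{n^{-1/2},\ \beta^{1/3}\}$ |
| $2$ | $\min\{\beta^{1/3}n^{-1/6},\ \beta^{3/7}\}$ |
| $3$ | $\min\{\beta^{3/7}n^{-1/14},\ \beta^{7/15}\}$ |
| $J_*$ | $\sqrt\beta$ |
| $k\ge2J_*$ | $\sqrt{\beta/k}$ |

For example, an optimal two-run protocol for $\tau_1$ trains on about $\beta^{-6/7}$ canaries and on a subset of about $\beta^{-4/7}$ of them. The sampling error, the correction error and the remaining bias are then all $O(\beta^{3/7})$.

The bound of [8] is smallest at $n\approx1/\beta$, where it equals $\sqrt\beta$. Theorem 4.1 shows that this accuracy does not transfer to the multi-run estimand. No single run estimates $\tau_1$ to better than order $\beta^{1/3}$ in the worst case.

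To prove the lower bound in (b), we split the loss into $J+1$ independent components. Each disappears once a run contains too many canaries. A run small enough to expose one component has too few canaries to measure the next larger one. A counting argument shows that every protocol leaves some component poorly measured.

> **Insight #2.** When $n\ll1/\beta$, the first few runs should have very different sizes. Each additional run then at least halves the exponent of the gap to $\sqrt\beta$.

## 5 The Minimax Rate for the ROC Curve

Call $\mathcal A$ *regular* if $F_0$ and $F_1$ have densities bounded by $2$. In this section the protocol receives $\mathcal A(D)$ for free, so it knows $F_0$. Define
$$\mathcal E_{\rm ROC}(k,\beta)=\inf_{\text{protocols}}\ \sup_{\mathcal A\ \beta\text{-stable, regular}}\Big(\mathbb E\int_0^1\big(\widehat{\mathrm{ROC}}(q)-\mathrm{ROC}(q)\big)^2dq\Big)^{1/2}.$$

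**Theorem 5.1.** *Let $0<\beta\le1/8$, $k\ge1$, $\Lambda=\log_2(1/\beta)$ and $L=\min\{k,\lfloor\Lambda\rfloor\}$. Then*
$$\mathcal E_{\rm ROC}(k,\beta)\asymp\frac{L}{\sqrt k}\,\beta^{L/(2L+1)}.$$
*A non-adaptive protocol attains this rate. The lower bound persists if the error stability is zero.*

For $k\ge\Lambda$, the rate is $\sqrt{\beta/k}\,\log(1/\beta)$. The lower bound also applies to the supremum norm, since that norm dominates the $L^2$ norm.

The two metrics differ in how they respond to a small distortion. Moving a loss by $w$ contributes $w^2$ to the variance of a correction to the mean. It changes the attack's decision on an interval of thresholds of length $w$, so it contributes $w$ to the integrated variance of the curve. Every dyadic scale of interference then matters equally.

> **Insight #3.** For the multi-run estimands, accuracy of order $\sqrt\beta$ takes about $\log_2\log_2(1/\beta)$ runs for the advantage and order $\log^2(1/\beta)$ runs for the ROC curve.

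## 6 Related Work

**Interference in privacy evaluation.** The estimands and stability assumptions come from Even et al. [8], who analyze fixed protocols and prove upper bounds on their error. Keinan et al. [14] and Xiang et al. [22] study the limits of one-run audits of differential privacy. Pillutla et al. [19] combine several canaries per run with repeated runs, and Dagréou et al. [5] design canaries that interfere less. These last four works concern the certification of a privacy parameter, whereas we estimate the performance of a given attack.

**Limits of black-box evaluation.** Luo and Barber [15] prove that testing the risk of a black-box algorithm from limited data is hard, even under stability, except in a high-stability regime. Theorem 4.1(a) is close in spirit to their result. Our budget counts runs and leaves the data unlimited.

**Experiments under interference.** The estimand $\tau_n$ is a population version of the expected average treatment effect of Sävje et al. [20]. The estimand $\tau_1$ corresponds to the direct effect studied by Kandiros et al. [13], who give minimax bounds for one experiment on a known network. Cortez et al. [3] use nested treatment sets to estimate total effects under polynomial outcome models.

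**Multilevel methods.** The telescoping estimator is due to Heinrich [12] and Giles [10]. Nested samples appear in two-phase sampling [16] and multifidelity Monte Carlo [17]. Multilevel estimation of distribution functions is studied in [7, 11]. In particular, the logarithmic factor in our large-$k$ ROC upper bound is the familiar critical case of multilevel analysis [7, Theorem 7]. Creutzig et al. [4] prove lower bounds for multilevel quadrature in other cost models. Our contribution is the sharp rate at every number of training runs, with lower bounds against all protocols.

**Doubly exponential schedules.** Similar schedules and $\log\log$ thresholds occur in bandits with few switches or batches [2, 9, 18]. There the restricted resource is the number of opportunities to change or adapt the policy. Here adaptivity does not improve the rate, and the restriction is that each run has a single size.

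## 7 Conclusion

For deterministic stable algorithms, we determined the best worst-case accuracy obtainable from $k$ training runs for the causal membership advantage. Under bounded loss densities, we did the same for the multi-run ROC curve.

The hard algorithms are constructed for the proofs, and the constants are not optimized. Particular learners may be easier to evaluate. If the error stability is much larger than the training stability, our upper bounds apply with the larger parameter, but we do not claim that they remain sharp. The zero-run regime is outside our scope.

## A Proofs of the Upper Bounds

### A.1 Proof of Proposition 3.1

Rearranging the definition of $\hat\mu(g)$ gives the stated identity with
$$Z=\big[\mathrm{Av}_1g(y)-\mathbb Eg(y(X))\big]+\sum_{i=1}^{H-1}\big[\mathrm{Av}_ie_i-\mathrm{Av}_{i+1}e_i\big].$$
The first bracket is centered and has variance at most $1/\nu_1$.

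Condition on levels $1,\dots,i$. Then $e_i$ is a fixed function on $U_i$ with uniform mean $\mathrm{Av}_ie_i$. The quantity $\mathrm{Av}_{i+1}e_i$ is a weighted average of draws without replacement from $U_i$. Its weights are nonnegative and sum to one, and their squares sum to $1/\nu_{i+1}$. Distinct draws have nonpositive covariance. Hence the $i$-th bracket in the sum has conditional mean zero and conditional variance at most $\mathrm{Av}_ie_i^2/\nu_{i+1}$. It vanishes if the two levels are the same single block.

The brackets are martingale differences, so their variances add. ∎

The subsampling is independent of the values of the points. The points in any one level are therefore independent draws from $P$, a fact we use below.

### A.2 The Last Level

Let $\bar n=\lceil n/2\rceil$ and $M\sim\mathrm{Bin}(n-1,1/2)$. For an ordered block $C$, let $C^-$ be $C$ without its last point. Define
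$$G(C)=R(C)-\mathbb Ey(X)-\frac1{|C|}\sum_{x\in C}\big[\ell(x\mid C)-y(x)\big].$$
Define $G^-(C)$ in the same way, with $R(C^-)$ in place of $R(C)$.

**Lemma A.1.** *Let $\mathcal A$ be $\beta$-stable, and let $C$ consist of independent draws from $P$.*

*(i) If $|C|=m\ge\bar n$, then $\mathbb E(G(C)-\tau_n)^2\lesssim\min\{1,\ \beta^2m+\beta^2(m-\bar n)^2\}$.*

*(ii) If $|C|=M+1$, then $\mathbb EG^-(C)=\tau_n$ and $\operatorname{Var}G^-(C)\lesssim\min\{1,\beta^2n\}$.*

*Proof.* Fix $|C|=m$ and replace one point. The $R$ term changes by at most $\beta$, and so does the summand of each other point. By (1), the summand of the replaced point changes by at most $2\beta(m-1)$. Thus $G$ and $G^-$ change by at most $4\beta$. The Efron–Stein inequality [6] bounds their variances by $8\beta^2m$.

Let $r(m)=\mathbb ER(C)$ and $t(m)=\mathbb E\ell(x_1\mid C)$, where $x_1$ is the first point of $C$. By stability, both are $\beta$-Lipschitz in $m$. Moreover,
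$$\mathbb EG=r(m)-t(m),\qquad \mathbb EG^-=r(m-1)-t(m),\qquad \tau_n=\mathbb E[r(M)-t(M+1)].$$
Since $\mathbb E|M-\bar n|\lesssim\sqrt n$, the bias in (i) is $O(\beta(m-\bar n)+\beta\sqrt n)$, and $n\le2m$. In (ii) the bias is zero, and the random size adds at most $4\beta^2\operatorname{Var}M$ to the variance. Finally, $|G|,|G^-|\le2$. ∎

We use the ladder with $g(z)=z$ and one of two endings.

- **Plain ending.** The last level is a single block $C$. Output $\hat\tau=R(C)-\hat\mu(g)$, which equals $G(C)-Z$.
- **Exact ending.** The last level has $b$ blocks $C_a$ whose sizes are independent copies of $M+1$. Spend $b$ more runs on the sets $D\cup C_a^-$. Output $\hat\tau=b^{-1}\sum_aR(C_a^-)-\hat\mu(g)$, which equals $b^{-1}\sum_aG^-(C_a)-Z$.

For the exact ending, we apply Proposition 3.1 conditionally on the block sizes. Since $\mathbb E[1/(M+1)]\le2/n$, we have
$$\mathbb E[1/\nu_H]\le\frac2{bn}.\tag{2}$$

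### A.3 Upper Bound in Theorem 4.1

**Part (a).** Use one level. For $k=1$, take the plain ending with size $\bar n$. For $k\ge2$, take the exact ending with $b=\lfloor k/2\rfloor$. By Proposition 3.1, Lemma A.1 and (2), the mean squared error is $O\big((1/n+\min\{1,\beta^2n\})/k\big)$. This suffices because $1/n\le\min\{1,64\beta^2n\}$.

**Part (b), when $k\le J_*+1$.** Put $\rho=\rho_J\ge1$ and
$$w_i=2^{-i}\rho^{-(2^i-1)}\qquad(0\le i\le J).$$
Use $J$ levels with the plain ending. Level $i$ is a single block of size $m_i=\max\{\bar n,\lceil w_i/\beta\rceil\}$.

If $m_i>m_{i+1}$, then $m_i=\lceil w_i/\beta\rceil$, and (1) gives $|e_i|\le w_i$. Otherwise the corresponding summand in Proposition 3.1 is omitted. Since $w_0=1$,
$$\mathbb EZ^2\le\beta\sum_{i=1}^J\frac{w_{i-1}^2}{w_i}=\beta\rho\sum_{i=1}^J2^{2-i}\le4\beta\rho.$$

If $\rho$ equals the first term in its definition, then $w_J/\beta=2^{-J}n$, so $m_J=\bar n$. If it equals the second term, then $w_J\le\sqrt{\beta\rho}$. In both cases $\beta(m_J-\bar n)\le\sqrt{\beta\rho}$. Also $\beta m_J\le1$.

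Lemma A.1(i) now gives a total mean squared error of $O(\beta\rho)$. This is the claimed bound because $k-J+1\le2$.

**Part (b), when $k\ge J_*+2$.** Let $s=2^p$ be the largest power of two not exceeding $(k-J_*+1)/3$. Define
$$w_i=4^{-i}\quad(0\le i\le p),\qquad w_{p+h}=s^{-2}\,2^{-h}\,8^{-(2^h-1)}\quad(h\ge1).$$
Let $b_i=\max\{1,s\sqrt{w_i}\}$. Thus $b_i=2^{p-i}$ for $i\le p$, and $b_i=1$ afterwards. Direct substitution gives
$$\sum_{i\ge1}\frac{w_{i-1}^2}{b_iw_i}=\sum_{i=1}^p\frac{16\cdot2^{-i}}s+\sum_{h\ge1}\frac{32\cdot2^{-h}}{s^2}\le\frac{48}s.\tag{3}$$

Let $I\ge0$ be the last index with $w_I>\beta n$. The inequality $\rho_{J_*}\le8$ implies $\beta n\ge8^{-(2^{J_*+1}-1)}$, so $I\le p+J_*$.

For $1\le i\le I$, let level $i$ have $b_i$ blocks of size $\lceil w_i/\beta\rceil$. Let level $I+1$ be the exact ending with $b=\lceil s\sqrt{\beta n}\rceil$. Then $b_{I+1}\le b\le s$. If $I\ge1$, we also have $b\le b_I$ and $n<w_I/\beta$, so the last level fits inside $U_I$. The number of runs is at most $(s-1)+J_*+2s\le k$.

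By (2) and $w_{I+1}\le\beta n$,
$$\mathbb E[1/\nu_{I+1}]\le\frac{2\beta}{b_{I+1}w_{I+1}}.$$
Proposition 3.1, (1) and (3) therefore give $\mathbb EZ^2\le96\beta/s$. By Lemma A.1(ii), the average of the $G^-(C_a)$ has mean $\tau_n$ and variance $O(\beta^2n/b)=O(\beta/s)$. Since $s\ge(k-J_*+1)/6$ and $\rho_{J_*}\ge1$, the claim follows. ∎

### A.4 Upper Bound in Theorem 5.1

Take $\rho=\beta^{-1/(2k+1)}$ if $k\le\lfloor\Lambda\rfloor$, and $\rho=4$ otherwise. Put $w_i=\rho^{-i}$ and $b=\lfloor k/L\rfloor$. Use $L$ levels, where level $i$ has $b$ blocks of size $\lceil w_i/\beta\rceil$.

Let $\hat F(t)=\hat\mu(g_t)$ with $g_t(z)=\mathbf 1\{z\le t\}$, and output $\hat F\circ F_0^{-1}$. Because $F_0$ has density at most $2$, the integrated squared ROC error is at most $2\int_0^1(\hat F-F_1)^2dt$.

For each $x\in U_i$,
$$\int_0^1\big[g_t(\ell_i(x))-g_t(y(x))\big]^2dt=|\ell_i(x)-y(x)|\le w_i.$$
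Integrating Proposition 3.1 over $t$ therefore gives $\int_0^1\mathbb EZ^2dt\le L\beta\rho/b$.

Suppose first that $k>\lfloor\Lambda\rfloor$. Then $w_L\le\beta$, so the last blocks are singletons and $e_L=0$. The mean squared error is $O(\beta L^2/k)$, as required.

Otherwise $L=k$, $b=1$ and $w_L^2=\beta\rho$. The remainder $|\mathrm{Av}_Le_L|$ is at most the fraction of points of $U_L$ with $|y(x)-t|\le w_L$. Each point has this property independently, with probability at most $4w_L$. Hence
$$\mathbb E(\mathrm{Av}_Le_L)^2\le16w_L^2+4w_L/\nu_L\le20\beta\rho.$$
The mean squared error is $O(k\beta\rho)=O(k\beta^{2k/(2k+1)})$. ∎

## B Proofs of the Lower Bounds

### B.1 Form of the Hard Algorithms

Since $P$ is atomless, there is a map $V:\mathcal X\to[0,1)$ that is uniformly distributed under $P$. A *partition into $K$ cells* means the partition according to $\lfloor KV(x)\rfloor$.

Given a training set $S$, put $C=S\setminus D$, and call $m=|C|$ the *size* of the run. Each algorithm below outputs the loss function
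$$x\longmapsto\begin{cases}f(x,C),&x\in C,\\ V(x),&x\notin C,\end{cases}$$
for a specified $f$. Its population loss is always $1/2$, so its error stability is zero. Its base model is always $V$ and carries no information. Losses on $D$ never change. It remains only to check training stability for $f$.

We use the cutoff $\chi(u)=\min\{1,(2-u)_+\}$. It equals one on $[0,1]$ and zero on $[2,\infty)$.

In each proof we draw $f$ from a prior before the protocol starts. Every realization is a deterministic algorithm. We then give the protocol extra information that determines the trained models, which can only help it. The *transcript* $\mathcal T$ consists of this information and the protocol's own randomness.

### B.2 Lower Bound in Theorem 4.1(a)

Here $n\ge2$. Partition $\mathcal X$ into $K$ cells and give each a sign. Write $h(x)$ for the sign of the cell of $x$, and $\bar h$ for the average sign. Set $\lambda=n^{-1/2}$, $a=\frac14\min\{1,\beta\sqrt n\}$, and
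$$f(x,C)=\frac12+a\,\chi(m/n)\,\sin\Big(\lambda\sum_{x'\in C\setminus\{x\}}h(x')\Big).$$
Passing to a neighboring dataset that still contains $x$ changes this value by at most $a(2\lambda+1/n)\le\beta$.

All runs in the definition of $\tau_n$ have size at most $n$. Therefore $\tau_n=-\psi(\bar h)$, where
$$\psi(u)=a\operatorname{Im}\big(z(u)^{n-1}\big),\qquad z(u)=\tfrac12(1+\cos\lambda+\mathrm i u\sin\lambda).$$
We have $\psi(0)=0$. Let $\delta=1/(2\sqrt{nk})$. Then $|z(\delta)|^{n-1}\ge(1-\frac1{4n})^{n-1}\ge3/4$, and
$$(n-1)\arg z(\delta)=(n-1)\arctan\big(\delta\tan(\lambda/2)\big)\in\big[\delta\sqrt n/8,\ \delta\sqrt n\big].$$
Since $\delta\sqrt n\le1/2$, it follows that $\psi(\delta)\gtrsim a/\sqrt k$.

Compare two priors, under which the signs are independent with mean $0$ and mean $\delta$ respectively. A run of size at least $2n$ does not depend on the signs. For each smaller run, reveal the signs of its canaries. The transcript can then be generated from a list of $2nk$ independent signs. The Kullback–Leibler divergence of its law under the second prior from its law under the first is at most $2nk\delta^2=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

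Under one of the priors, the estimate is therefore at distance at least $\psi(\delta)/2$ from the corresponding value, $0$ or $-\psi(\delta)$, with probability at least $1/4$. This holds for every $K$. As $K\to\infty$, $\tau_n$ converges in probability to that value under each prior. Hence $\mathcal E_{\rm ATE}\gtrsim a/\sqrt k$. ∎

### B.3 Lower Bound in Theorem 4.1(b)

Put $\rho=\rho_J$ and $s=k-J+1$. We first check that $\rho\ge2$. For $J=1$, this follows from $\beta\le\beta n\le1/8$. For $J\ge2$, we have $\rho_J\ge\rho_{J-1}^{1/3}>2$. Note also that $s>1$ implies $J=J_*$, and hence $\rho\le8$.

Set $v_i=\rho^{-(2^i-1)}$ and $M_i=2v_i/\beta$ for $0\le i\le J$, and set $M_{J+1}=0$. The definition of $\rho_J$ gives
$$v_{i+1}=v_i^2/\rho\le v_i/2,\qquad v_J\ge\beta n,\qquad v_J^2\ge\beta\rho.\tag{4}$$
Let $q_0=s$ and $q_1=\dots=q_J=1$. Set $K_J=1$, and for $i<J$ set
$$B_i=2(q_i-1)M_i+4M_{i+1},\qquad K_i=\lceil2B_i\rceil\le3B_i.$$

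**Construction.** For each $i$, partition $\mathcal X$ into $K_i$ cells. Give all these cells independent fair bits, and let $\sigma_i(x)\in\{0,1\}$ be the bit of $x$ in partition $i$. Define
$$f(x,C)=\frac12\sum_{i=0}^Jv_i\,\sigma_i(x)\,\chi(\beta m/v_i)\in[0,1].$$
As a function of $m$, the $i$-th term varies only on $[v_i/\beta,2v_i/\beta]$, with slope at most $\beta/2$ in absolute value. By (4), these intervals have disjoint interiors. The algorithm is therefore $\beta$-stable.

Every cutoff equals one for $m\le n$, again by (4). Writing $\bar\sigma_i$ for the average of the $K_i$ bits of component $i$, we obtain
$$\tau_n=\frac12-\frac12\sum_{i=0}^Jv_i\bar\sigma_i.$$

**Posterior variance.** For a run of size $m$, reveal $\sigma_i(x)$ for every canary $x$ and every $i$ with $m<M_i$. This determines the model. Let $N_i$ be the total number of revealed bits of component $i$.

Each choice of bits to reveal depends only on the earlier transcript. Given $\mathcal T$, the unrevealed bits thus remain independent and fair. For every $i$,
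$$\operatorname{Var}(\tau_n\mid\mathcal T)\ge\frac{v_i^2(K_i-N_i)}{16K_i^2}.\tag{5}$$

**Some component is poorly measured.** Fix a transcript. For $0\le h\le J$, let $k_h$ count the runs with size in $[M_{h+1},M_h)$. Define
$$W_i=\sum_{h<i}(k_h-q_h)\qquad(0\le i\le J+1).$$
Then $W_0=0$ and $W_{J+1}\le k-(s+J)=-1$. Let $i$ be the last index at which $W$ is maximal, so $i\le J$. For $i\le h\le J$, the inequality $W_{h+1}<W_i$ gives
$$k_h\le\sum_{g=i}^hk_g\le q_i-1+(h-i).\tag{6}$$

If $i=J$, then (6) gives $k_J=0$, so $N_J=0$. By (4) and (5), the posterior variance is at least $\beta\rho/16$.

If $i<J$, then (6) and $M_{h+1}\le M_h/2$ give
$$N_i\le\sum_{h=i}^Jk_hM_h\le2(q_i-1)M_i+M_{i+1}\sum_{d\ge1}d\,2^{1-d}=B_i\le K_i/2.$$
By (5), the posterior variance is at least $v_i^2/(96B_i)$. For $1\le i<J$, we have $B_i=8v_i^2/(\beta\rho)$. For $i=0$, we have $v_0=1$ and
$$B_0=\frac{4(s-1)}\beta+\frac8{\beta\rho}\le\frac{32s}{\beta\rho},$$
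because $\rho\le8$ whenever $s>1$.

Thus $\operatorname{Var}(\tau_n\mid\mathcal T)\ge\beta\rho/(3072s)$ for every transcript. The worst-case mean squared error is at least the expected posterior variance. ∎

### B.4 Lower Bound in Theorem 5.1

Define
$$\varphi(Q)=\sum_{h\ge0}\min\{1,2^{-h}Q\}.$$
We have $\varphi(Q)\le2Q$ for all $Q>0$, and $\varphi(Q)\le\log_2Q+3$ for $Q\ge1$.

**Lemma B.1.** *Let $d\ge1$ be an integer and $\delta>0$, with $2^d\beta\le1$ and $2^d\delta\le1/4$. Then*
$$\mathcal E_{\rm ROC}(k,\beta)^2\gtrsim\delta^2\big(d-k\,\varphi(8\delta^2/\beta)\big)_+.$$

*Proof.* **Step 1: a random distribution.** For $1\le j\le d$, call the $2^{j-1}$ dyadic subintervals of $[0,1)$ of length $2^{1-j}$ the *nodes of depth $j$*. Give each node $I$ an independent fair sign $\xi_I$. Put $a_j=2^j\delta$, so that $a_j\le1/4$ and $\sum_ja_j\le1/2$.

Define a probability measure $\pi_\xi$ as follows. A node $I$ of depth $j$ passes a fraction $(1+a_j\xi_I)/2$ of its mass to its left half, and the rest to its right half. Mass is uniform within each dyadic interval of length $2^{-d}$. The density of $\pi_\xi$ lies in $[1/2,e^{1/2}]$. Let $F_\xi$ be its distribution function.

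**Step 2: the algorithm.** Partition $\mathcal X$ into $K$ cells. Given $\xi$, assign to each cell, independently, the first $d$ binary digits of a draw from $\pi_\xi$. Write $\sigma_1(x),\dots,\sigma_d(x)$ for the digits of the cell of $x$. Let $u(x)$ be the fractional part of $KV(x)$. Under $P$, it is uniform and independent of the cell. Define
$$f(x,C)=2^{-d}u(x)+\sum_{j=1}^d2^{-j}\sigma_j(x)\,\chi(2^j\beta m).$$
The terms vary on intervals of $m$ with disjoint interiors, each with slope at most $\beta$ in absolute value. The algorithm is therefore $\beta$-stable.

At $m=1$ all cutoffs equal one. Also $F_0(t)=t$, so the ROC curve is $F_1$. By the law of large numbers, as $K\to\infty$ the density of $F_1$ converges uniformly to that of $F_\xi$, in probability. Since $e^{1/2}<2$, the algorithm is regular with probability tending to one.

We may assume that the estimated curve $\hat F$ takes values in $[0,1]$. A protocol with worst-case mean squared error $\varepsilon^2$ over regular $\beta$-stable algorithms then satisfies
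$$\mathbb E\|\hat F-F_\xi\|_2^2\le2\varepsilon^2+o(1)\qquad(K\to\infty).$$
It suffices to bound $\mathbb E\int_0^1\operatorname{Var}(F_\xi(t)\mid\mathcal T)\,dt$ from below, uniformly in $K$.

**Step 3: the posterior.** For a run of size $m$, reveal digit $j$ of each canary whenever $2^j\beta m<2$. This determines the model. The digits of a cell are revealed in order. When digit $j$ is first revealed, the preceding digits identify a node $I$ of depth $j$. Given $\xi$ and the past, the new digit equals zero with probability $(1+a_j\xi_I)/2$.

We can therefore generate $(\xi,\mathcal T)$ by attaching an infinite list of such digits to every node and reading the next unused entry when needed. Given $\xi$, all entries are independent. Let $N_I$ be the number of entries read at $I$. Let $S_I(r)$ be the number of zeros minus the number of ones among its first $r$ entries.

The likelihood of the transcript factors over nodes. Hence the signs remain independent given $\mathcal T$, and
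$$\operatorname{Var}(\xi_I\mid\mathcal T)=\operatorname{sech}^2\big(S_I(N_I)\operatorname{artanh}a_j\big).\tag{7}$$

For fixed $t$, the value $F_\xi(t)$ is affine in each sign. For $t\in I$, the coefficient of $\xi_I$ is
$$\tfrac12a_j\,\pi_\xi(I)\,\big(F_{\rm left}(t)-F_{\rm right}(t)\big),$$
where $F_{\rm left}$ and $F_{\rm right}$ are the conditional distribution functions on the two halves of $I$. Every split gives each side at least $3/8$ of the mass. For $t$ in the middle half of $I$, the last factor is thus at least $1/4$. Since $\pi_\xi(I)\ge|I|/2$, the coefficient is then at least $a_j|I|/16=\delta/8$, whatever the other signs are.

The variance of a function of independent variables is at least the sum of the variances of its conditional expectations given each variable. Applying this under the posterior gives
$$\int_0^1\operatorname{Var}(F_\xi(t)\mid\mathcal T)\,dt\ge\frac{\delta^2}{128}\sum_I|I|\operatorname{Var}(\xi_I\mid\mathcal T).\tag{8}$$

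**Step 4: many depths receive few observations.** Call depth $j$ *starved* if the sum of $N_I$ over its nodes is at most $2^{j-2}a_j^{-2}$. At a starved depth, at least half of the nodes have $N_I\le a_j^{-2}$.

Let $m_1,\dots,m_k$ be the run sizes, with unused runs given size zero. If depth $j$ is not starved, then
$$\sum_{r=1}^kx_{r,j}>1,\qquad\text{where}\quad x_{r,j}=4\delta^2\,2^jm_r\,\mathbf 1\{2^j\beta m_r<2\}.$$
For fixed $r$, the nonzero $x_{r,j}$ form a geometric sequence of ratio two whose largest term is below $8\delta^2/\beta$. For every transcript, the number of depths that are not starved is therefore at most
$$\sum_r\sum_j\min\{1,x_{r,j}\}\le k\,\varphi(8\delta^2/\beta).\tag{9}$$

**Step 5: starved depths remain uncertain.** Call a node of depth $j$ *calm* if $|S_I(r)|\le11/a_j$ for all $r\le a_j^{-2}$. Given $\xi$, the drift over this range is at most $1/a_j$. By Kolmogorov's maximal inequality, a node fails to be calm with probability at most $1/100$. These events are independent given $\xi$.

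By Chebyshev's inequality, the probability that more than a quarter of the nodes of depth $j$ fail to be calm is at most $0.01\cdot2^{1-j}/0.24^2$. These bounds sum to less than $1/2$. With probability at least $1/2$, therefore, at least three quarters of the nodes are calm at every depth simultaneously.

On this event, at every starved depth at least a quarter of the nodes are calm and have $N_I\le a_j^{-2}$. By (7) and $a_j\le1/4$, their posterior variances are at least $\operatorname{sech}^2(12)$. Each starved depth thus contributes a universal constant times $\delta^2$ to (8). Combining this with (9) proves the lemma. ∎

**Choice of parameters.** Let $\rho=\beta^{-1/(2k+1)}$, so that $\beta\rho=\rho^{-2k}$.

*Case $\rho\ge32$.* Here $L=k$. Take $\delta^2=\beta\rho/256$ and $d=\lfloor\log_2(1/\delta)\rfloor-2$. Then $2^d\delta\le1/4$ and $2^d\beta\le4\sqrt{\beta/\rho}\le1$. Moreover,
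$$d\ge k\log_2\rho+1,\qquad\varphi(8\delta^2/\beta)=\varphi(\rho/32)\le\log_2\rho-2.$$
Lemma B.1 gives $\mathcal E_{\rm ROC}^2\gtrsim k\beta\rho=k\beta^{2k/(2k+1)}$, as required.

*Case $\rho<32$.* Here $k>\Lambda/15$. Take $d=\lfloor\Lambda/2\rfloor\ge\Lambda/4$ and $\delta^2=\beta d/(128k)$. Then $2^d\beta\le1$ and $4^d\delta^2\le d/(128k)<1/16$. Also $k\,\varphi(8\delta^2/\beta)\le d/8$. Lemma B.1 gives
$$\mathcal E_{\rm ROC}^2\gtrsim d\delta^2\gtrsim\beta\Lambda^2/k.$$
In this case $L\le\Lambda$ and $\beta^{-1/(2L+1)}\le32$. The last bound is therefore at least a universal constant times $(L^2/k)\,\beta^{2L/(2L+1)}$. ∎
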